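# DRIFT ESTIMATION WITHOUT RECURRENCE: A CAPACITY CRITERION FOR BOUNDED OR GAUSSIAN STATIONARY POTENTIALS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When does one sample path of a diffusion determine the drift? Geman [7] showed that, for a scalar diffusion, recurrence is enough to make a sieve estimator consistent. He also explained why recurrence is hard to do without: over a finite time, different drifts give equivalent measures. Later nonparametric theory has assumed recurrence (Bandi and Moloche [3], Löcherbach and Loukianova [14]), or has taken the drift periodic, so that the process recurs on a torus (Nickl and Ray [17], Giordano and Ray [8]).

The argument that recurrence is necessary alters the drift on a bounded set. A statistically homogeneous medium may not admit such an alteration. Consider

$$dx_t=g(x_t)\,dt+dw_t,\qquad x_0=0,\qquad g=\nabla V, \tag{1.1}$$

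where $w$ is a standard Brownian motion in $\mathbb R^d$ and $V$ is an unobserved stationary random field with spectral measure $\rho$. Suppose that $V$ is either bounded with bounded gradient, or smooth and Gaussian. For $d\ge3$ the process is transient. I will show that the path nevertheless determines $g$ on all of $\mathbb R^d$, almost surely, provided that

$$\int\frac{\rho(d\eta)}{|\xi-\eta|^{2}}=\infty\qquad\text{for }\rho\text{-almost every }\xi. \tag{1.2}$$

Moreover:

(1) for Gaussian potentials, (1.2) is necessary as well as sufficient;

(2) a single sieve estimator, which uses no knowledge of the law of $V$, is consistent for all of these potentials that satisfy (1.2).

Condition (1.2) contains both of the familiar mechanisms. It holds for every $\rho$ when $d\le2$, and for every atomic $\rho$, hence for periodic and almost periodic potentials. It also holds in many other cases. For example, let $V$ be the Gaussian monochromatic wave, with $\rho$ uniform on a sphere. Then one transient path determines $V$ when $d=3$, but not when $d\ge4$.

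The closest precedent is the filtering of a signal which is read along a line in independent noise. There, singular spectrum (Kolmogorov, Wold) or zero entropy (Furstenberg [6]) permits exact recovery, and Lev, Peled and Peres [13] obtain recovery for classes of deterministic signals, including almost periodic ones. For walks in independent random environments, Adelman and Enriquez [1] recover the *law* of the environment from one path. The environment itself has been reconstructed from a recurrent path (Jalowy and Löwe [10]) or from repeated paths (Cocco and Monasson [4]); compare the survey [9] on sceneries. I know of no earlier criterion for recovering a nonperiodic, nonparametric drift at a fixed place from one transient path.

The difficulty in (1.1) is feedback: the places at which $g$ is sampled are selected by $g$. In the Gaussian case the filter is still linear, but in the bounded case it is not, and the proof must work with the nonlinear filter. The idea in both cases is to compare the filtering error based on the past with the one based on the future. Reversibility makes their correlation positive and bounds it below by a Riesz potential. Bessel's inequality bounds it above.

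The results concern gradient drifts, and give no rates. Necessity is proved only in the Gaussian case. For nonrandom potentials I obtain consistency on average over the starting point, and not at every starting point.

## 2. STATEMENT OF MAIN RESULTS

Let $P$ be the joint law of $V$ and the path, and define $\rho$ by $E_P\,V(y)V(0)=\int e^{i\xi\cdot y}\rho(d\xi)$. The first assumption guarantees a unique, nonexplosive solution of (1.1). Ergodicity is not required.

**A1.** $V$ is stationary and independent of $w$, its gradient is locally Lipschitz, and either

(a) $|V|$ and $|\nabla V|$ are bounded by a constant $B$, or

(b) $V$ is centered Gaussian, and $\rho$ has moments of all orders and no atom at $0$.

For a finite measure $\mu$, write $|\mu|$ for its mass, and

$$U^\mu(\xi)=\int|\xi-\eta|^{-2}\mu(d\eta),\qquad I(\mu)=\int U^\mu\,d\mu .$$

A Borel set is *polar* (has Riesz 2-capacity zero) if it carries no nonzero $\mu$ with $I(\mu)<\infty$. Sets of $\sigma$-finite two-dimensional Hausdorff measure are polar ([15], Chapter 8). Put $N=\{U^\rho=\infty\}$.

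**A2.** $\rho$ is carried by $N$; that is, (1.2) holds.

**Proposition.** *$N$ is polar, and A2 holds if and only if $\rho$ is carried by a polar set.*

The proof is deferred to Section 3.

The estimator works on the path run backwards. Fix continuous functions $\psi_l(\mathsf x,y)\in\mathbb R^d$, $l=1,2,\dots$, of a path $\mathsf x\in C([0,\infty),\mathbb R^d)$ and a point $y\in\mathbb R^d$, such that

a. $|\psi_l|\le1$, and $\psi_l$ depends on $\mathsf x$ only through its restriction to $[0,l]$;

b. their span is dense in $L^2$ of every finite Borel measure on pairs $(\mathsf x,y)$.

For example, take the coordinate vectors multiplied by the sines and cosines of rational linear forms in $y$ and finitely many values of $\mathsf x$ at rational times, suitably ordered.

At integer time $n$, let $m=\lfloor n^{1/10}\rfloor$ and $J=n-m$. The sieve is

$$f_a=\sum_{l\le m}a_l\psi_l,\qquad a\in\mathcal S_m=\{a\in\mathbb R^m:|a|\le m\}.$$

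Write $x^k=x_{k+\cdot}-x_k$ for the path seen from time $k$, and $y^k_s=x_{k-s}-x_k$ for the reversed path. The log likelihood of the $k$th reversed block is

$$\ell_k(a)=\int_0^1f_a(x^k,y^k_s)\cdot dy^k_s-\frac12\int_0^1|f_a(x^k,y^k_s)|^2\,ds .$$

For $0\le r<J$, start from $a=0$ and perform the steps

$$a\ \longleftarrow\ \text{projection onto }\mathcal S_m\text{ of }\ a+J^{-1/2}\nabla\ell_k(a),\qquad k=r,r-1,\dots,1. \tag{2.1}$$

Call the result $a^r$. Let $\bar a$ be the average of $a^0,\dots,a^{J-1}$, and put $\hat g_n(y)=f_{\bar a}(x^0,y)$. This depends only on the path up to time $n$.

**Theorem 1.** *Assume A1 and A2. Then $g$ is almost surely equal to a measurable function of $(x_t)_{t\ge0}$, and for every compact $K\subset\mathbb R^d$*

$$\int_K|\hat g_n(y)-g(y)|^2\,dy\to0\qquad\text{in probability.}$$

For Gaussian potentials one can say exactly which linear functionals are determined.

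**Theorem 2.** *Assume A1(b). Write $V=V_1+V_2$, where the independent components have as spectral measures the restrictions of $\rho$ to $N$ and to its complement. The path determines $V_1$ almost surely. Given the whole path, every nonzero element of the closed linear span of $\{V_2(y)\}$ has, almost surely, a nondegenerate Gaussian law. If A2 fails, then no estimator converges to $g$ in probability in $L^2(K)$, for any ball $K$.*

There is also a version in which nothing is assumed to be random except the noise. For a closed set $\Lambda$, let $\mathcal K$ be the class of functions $V$ such that $|V|$, $|\nabla V|$ and the Lipschitz constant of $\nabla V$ are at most $B$, and the distributional Fourier transform of $V$ is supported in $\Lambda$. Start the diffusion at $z$, compute $\hat g_n$ from $x-z$, and let $r_n(V,z)$ be the expectation of $\int_K|\hat g_n(y)-\nabla V(z+y)|^2dy$.

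**Theorem 3.** *If $\Lambda$ is closed and polar, and $K$ is compact, then*

$$\lim_{n\to\infty}\ \limsup_{R\to\infty}\ \sup_{V\in\mathcal K}\ R^{-d}\int_{|z|\le R}r_n(V,z)\,dz=0 .$$

## 3. PROOF OF THE THEOREMS

Given $V$, extend the path to negative times by letting $(x_{-t})_{t\ge0}$ be an independent copy of $(x_t)_{t\ge0}$. Put

$$\gamma=e^{2V},\qquad dQ=\frac{\gamma(0)}{E_P\gamma(0)}\,dP .$$

The measures $P$ and $Q$ have the same null sets. From now on $E$ is expectation under $Q$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$.

The transition density of (1.1) has the form $q_t(y,z)\gamma(z)$, with $q_t$ positive and symmetric. It is a standard consequence (the environment seen from the particle; see Kipnis and Varadhan [11]) that $Q$ is invariant under the shifts

$$\Theta_t:(V,x)\mapsto\big(V(x_t+\cdot),\,x_{t+\cdot}-x_t\big).$$

If $F$ is a function of $V$, then $F(y)$ denotes its value at $V(y+\cdot)$. Constants $c,C$ may change from line to line.

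Adjoining independent Brownian coordinates, on which $V$ does not depend, changes neither the assumptions nor the conditional law of $V$ given the path. In deciding what the path determines, I may therefore assume that $d\ge3$.

Let $\mathcal F_t$ be generated by the increments of the path before time $t$. Fix a coordinate $j$, and consider the stationary filtering error

$$e_t=g_j(x_t)-E[g_j(x_t)\mid\mathcal F_t].$$

The bounded case rests on the following lemma, which does not use A2.

**Lemma 1.** *Assume A1(a) and $d\ge3$, and let $F=E[e_0\mid V]$. The spectral measure $\sigma$ of the field $\gamma F$, under $P$, vanishes on polar sets.*

For the Gaussian case let $\mathcal H=L^2(\rho)$, with inner product $(\cdot,\cdot)$ linear in the second argument. Define $u^j_y(\xi)=-i\xi_je^{-i\xi\cdot y}$ and

$$A_{s,t}\,h=\sum_j\int_s^t(u^j_{x_r},h)\,u^j_{x_r}\,dr,\qquad C_{s,t}=(I+A_{s,t})^{-1}.$$

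As $t\to\infty$, $C_{s,t}$ decreases strongly to an operator $C_s$.

**Lemma 2.** *Assume A1(b) and $d\ge3$. Almost surely, the kernel of $C_0$ consists exactly of those $h\in\mathcal H$ which vanish off $N$.*

Finally, for a field $f$ computed from the forward path, define the risk

$$\mathcal R(f)=E\int_0^1|f(x_{-s})-g(x_{-s})|^2\,ds .$$

**Lemma 3.** *Assume A1, and let $\varepsilon_m=\min_{a\in\mathcal S_m}\mathcal R(f_a(x^0,\cdot))$. Then*

$$\mathcal R(\hat g_n)\le\varepsilon_m+C\,(1+E|g(0)|^2)\,m^4J^{-1/2},$$

*where $C$ is an absolute constant.*

Granting these lemmas, the theorems follow quickly.

**Proof of the Proposition.** Observe first that

$$U^\mu\le M\ \text{ on a compact set carrying }\mu\quad\Longrightarrow\quad U^\mu\le4M\ \text{ everywhere.} \tag{3.1}$$

Indeed, if $\xi'$ is the point of the set nearest to $\xi$, then $|\xi'-\eta|\le2|\xi-\eta|$ for all $\eta$ in the set.

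If $N$ carried a nonzero measure of finite energy, a compact restriction $\mu\neq0$ of it would have bounded potential, by (3.1). Then $\infty=\int U^\rho d\mu=\int U^\mu d\rho<\infty$, which is absurd. So $N$ is polar. On the other hand, the restriction of $\rho$ to $\{U^\rho\le n\}$ has finite energy, and so gives no mass to a polar set. ∎

**Proof of Theorem 2.** Let $\zeta$ be the isonormal process on the real subspace $\{h(-\xi)=\overline{h(\xi)}\}$ of $\mathcal H$ for which $V(y)=\zeta(e^{-i\xi\cdot y})$. Then $g_j(y)=\zeta(u^j_y)$.

By Girsanov's formula, the log likelihood of the path on $[0,t]$ is a linear function of $\zeta$ minus half the quadratic form of the trace class operator $A_{0,t}$. Completing the square, as in [18], the conditional law of $\zeta$ under $P$ is Gaussian with covariance $C_{0,t}$. Let $t\to\infty$. By martingale convergence, given the whole path, $\zeta(h)$ is Gaussian with variance $(h,C_0h)$. Lemma 2 now gives the assertions about $V_1$ and $V_2$.

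If A2 fails, some $u^j_y$, with $y$ interior to $K$, does not vanish off $N$. The same is true of $\int\chi(y)u^j_y\,dy$ for a suitable test function $\chi$ supported in $K$. Then $\int\chi g_j$ is not a function of the path, as it would be if a consistent estimator existed. ∎

**Proof of Theorem 1.** Under A1(b) the first assertion is part of Theorem 2. Under A1(a), the spectral measure of $g_j$ is carried by the polar set $N$, while $\sigma(N)=0$. Hence

$$Ee_0^2=E[e_0\,g_j(0)]=\frac{E_P[\gamma(0)F\,g_j(0)]}{E_P\gamma(0)}=0 .$$

This holds for each $j$. By stationarity $g(x_1)=G(\text{past},x|_{[0,1]})$ almost surely, for some bounded measurable $G$; "past" means the path before time $0$.

Given $V$ and the past, the law of $x|_{[0,1]}$ is equivalent to Wiener measure. So $g(b_1)=G(\text{past},b)$ for Wiener-almost every path $b$. Multiply by a test function $\chi(b_1)$ and integrate over $b$. It follows that $\int\chi(y)g(y)e^{-|y|^2/2}dy$ is a function of the past, and hence so is the continuous field $g$. Since the past is a copy of the forward path, the first assertion is proved.

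In either case, then, $g(y)=G'(x^0,y)$ for a measurable $G'$. The risk of $f_a$ is its squared distance from $G'$ in $L^2$ of the law of $(x^0,x_{-s})$, with $s$ uniform on $[0,1]$. By condition b, $\varepsilon_m\downarrow0$, and Lemma 3 gives $\mathcal R(\hat g_n)\to0$. By conditional independence,

$$\mathcal R(\hat g_n)=E\int|\hat g_n(y)-g(y)|^2\,p(y)\,dy,\qquad p(y)=\gamma(y)\int_0^1q_s(0,y)\,ds . \tag{3.2}$$

Almost surely $p$ is bounded away from zero on $K$. Convergence follows in $Q$-probability, and so in $P$-probability. ∎

For bounded potentials I will use the estimates of Aronson [2] and Nash, in the weighted form found in [19]. If $|V|\le B$, there are $C$ and $\alpha>0$, depending only on $B$ and $d$, such that

$$C^{-1}t^{-d/2}e^{-C|y-z|^2/t}\le q_t(y,z)\le Ct^{-d/2}e^{-|y-z|^2/Ct}, \tag{3.3}$$

$$|q_t(y,z)-q_t(y,z')|\le Ct^{-d/2}\big(|z-z'|/\sqrt t\big)^{\alpha}. \tag{3.4}$$

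**Proof of Theorem 3.** The class $\mathcal K$ is translation invariant, and compact for locally uniform convergence of $V$ and $\nabla V$. By Girsanov's formula, the law of the path on a bounded time interval depends continuously on $V\in\mathcal K$ in total variation. Hence $r_n(V,0)$ is continuous in $V$. Weak limits of spatial averages are translation invariant, so the $\limsup$ in the theorem is at most

$$C\sup_\Pi\int r_n(V,0)\,\Pi(dV),$$

where $\Pi$ ranges over the compact set of translation invariant probability measures on $\mathcal K$.

Every such $\Pi$ satisfies A1(a). It also satisfies A2, because its spectral measure is supported in $\Lambda$. By (3.2), (3.3) and Lemma 3, the integral is at most $C\varepsilon_m(\Pi)+Cm^4J^{-1/2}$, with $C$ independent of $\Pi$. Now $\varepsilon_m(\Pi)$ is a minimum of continuous functions of $\Pi$, and so is upper semicontinuous. It decreases to zero by the proof of Theorem 1. By Dini's theorem the convergence is uniform. ∎

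The three lemmas are still to be proved. Until the proof of Lemma 3, $d\ge3$.

**Two tools.** Call a measure $\lambda$ *admissible* if it has compact support, $|\lambda|\le1$ and $U^\lambda\le4$. Write $\hat\lambda(y)=\int e^{i\eta\cdot y}\lambda(d\eta)$. For any compactly supported finite measure ([15], Chapter 12),

$$\int|\hat\lambda(y)|^2|y|^{2-d}\,dy=c_d\,I(\lambda), \tag{3.5}$$

and for an admissible one $I(\lambda)\le4|\lambda|$.

**Lemma 4.** *If a finite measure $\sigma$ satisfies $\int U^\sigma d\lambda\le C|\lambda|^{1/8}$ for all admissible $\lambda$, then $\sigma$ vanishes on polar sets.*

*Proof.* Let $K$ be compact and polar, and let $\lambda_n$ be the equilibrium measure of its closed $1/n$-neighborhood. By Frostman's theorem ([12], Chapter II), $U^{\lambda_n}\le1$ on the support of $\lambda_n$, and $U^{\lambda_n}\ge1$ on the neighborhood outside a polar set, hence Lebesgue-almost everywhere there. The mass $|\lambda_n|$ is the capacity of the neighborhood, and tends to zero. By (3.1), $\lambda_n$ is eventually admissible.

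Since $d>2$, the average of $|\cdot-\eta|^{-2}$ over a ball centered at $\xi$ is at most $C|\xi-\eta|^{-2}$. Therefore $U^{\lambda_n}\ge c$ on $K$, and

$$c\,\sigma(K)\le\int U^{\lambda_n}d\sigma=\int U^\sigma d\lambda_n\to0.\qquad∎$$

The second tool is the semigroup

$$P^\eta_tF=E[e^{i\eta\cdot x_t}F(x_t)\mid V],$$

acting on square integrable functions of $V$. Shift invariance and the symmetry between past and future make it self-adjoint. In particular $\langle F,P^\eta_tF\rangle$ is nonnegative and decreasing in $t$. Its quadratic form is

$$\mathcal E_\eta(G)=\lim_{t\downarrow0}\frac1{2t}E|e^{i\eta\cdot x_t}G(x_t)-G(0)|^2 .$$

The spectral theorem and the Schwarz inequality give, for $a>0$,

$$\int_0^\infty\langle F,P^\eta_tF\rangle\,dt\ \ge\ \frac{|\langle G,F\rangle|^2}{a\|G\|^2+\mathcal E_\eta(G)} . \tag{3.6}$$

**Proof of Lemma 1.** Fix an admissible $\lambda$, and put $\kappa=\hat\lambda$. Given $V$, past and future are independent, so

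$$D(s):=E[e_0\,\kappa(x_s)F(x_s)]=\int\langle F,P^\eta_sF\rangle\,\lambda(d\eta)\ \ge0 .$$

If $G$ has spectral measure $\sigma_G$ under $P$, the upper bound in (3.3) gives

$$\mathcal E_\eta(G)\le C\int|\xi+\eta|^2\,\sigma_G(d\xi).$$

In (3.6), take for $G$ the field $\gamma F$ filtered by the multiplier $(a+|\xi+\eta|^2)^{-1}$. The right side is then at least $c\int(a+|\xi+\eta|^2)^{-1}\sigma(d\xi)$. Let $a\downarrow0$, and recall that $\sigma$ is symmetric:

$$c\int U^\sigma d\lambda\le\int_0^\infty D(s)\,ds .$$

Since $D\le C|\lambda|$, Lemma 4 reduces the problem to showing that

$$\Sigma:=\int_1^LD(s)\,ds\le C|\lambda|^{1/8} \tag{3.7}$$

uniformly over powers $L$ of two.

In this proof $w$ stands for the $j$th coordinate of the noise. The innovation $\bar w_t=w_t+\int_0^te_s\,ds$, $t\ge0$, is a Brownian motion for the filtration $\mathcal F_t$. For $T=1,2,4,\dots,L/2$, put $R=\sqrt T$, $X=x_{3T}$, and

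$$S(z)=\int_T^{2T}\kappa(z-x_t)\,d\bar w_t,\qquad M(z)=\int_T^{2T}\kappa(z-x_t)\,dw_t ,$$

taking versions continuous in $z$. By stationarity,

$$\int_T^{2T}D(s)\,ds=E[F(X)S(X)]-E[F(X)M(X)]. \tag{3.8}$$

*Step 1: the terms in $M$.* Fix $\eta$, and let $Y=\int_0^1e^{-i\eta\cdot x_t}dw_t$. For an integer $l\in[T,2T)$, the Markov property and a shift by $l$ give

$$E\Big[F(X)e^{i\eta\cdot X}\int_l^{l+1}e^{-i\eta\cdot x_t}dw_t\Big]=E\big[(P^\eta_nF)(x_1)\,e^{i\eta\cdot x_1}\,Y\big],\qquad n=3T-l-1 .$$

As $T$ and $l$ vary, $n$ runs once through $1,\dots,L-1$. Let $\Psi=\sum_{n=1}^{L-1}P^\eta_nF$. Since $E[Y\mid V]=0$, the sum of these expectations is

$$E\big[(\Psi(x_1)e^{i\eta\cdot x_1}-\Psi(0))\,Y\big].$$

Its squared modulus is at most

$$2\langle\Psi,\Psi-P^\eta_1\Psi\rangle=2\langle\Psi,P^\eta_1F-P^\eta_LF\rangle\le2\int_1^L\langle F,P^\eta_sF\rangle\,ds .$$

Integration against $\lambda$ yields

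$$\Big|\sum_TE[F(X)M(X)]\Big|\le(2|\lambda|\Sigma)^{1/2}. \tag{3.9}$$

*Step 2: the size of $S$.* Define

$$\omega(z)=(1+|z|/R)^{-d-1},\qquad|f|_\omega^2=R^{-d}\int|f|^2\omega\,dz,\qquad a_T^2=T|\kappa|_\omega^2 ,$$

and $W=1/\omega(x_{2T})$. By (3.3), the moments of $1/\omega(x_t)$, $t\le2T$, are bounded uniformly in $T$, and

$$q_T(x_{2T},z)\le CR^{-d}\omega(z)W. \tag{3.10}$$

Also $|\kappa(\cdot-x)|_\omega^2\le|\kappa|_\omega^2/\omega(x)$. Burkholder's inequality, applied in the Hilbert space with norm $|\cdot|_\omega$, gives $E|S|_\omega^4\le Ca_T^4$. By the Markov property at time $2T$ and (3.10),

$$\|S(X)\|^2\le CE\big[W|S|_\omega^2\big]\le Ca_T^2 .$$

Since $\sum_TR^{2-d}\omega(z)\le C|z|^{2-d}$, (3.5) shows that

$$\sum_Ta_T^2\le C|\lambda|. \tag{3.11}$$

*Step 3: Bessel's inequality across the scales.* For a bounded function $\Phi$ of $V$, write

$$E[\Phi(X)\mid\mathcal F_0,X]=r^\Phi(X),$$

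where $r^\Phi$ is an $\mathcal F_0$-measurable random function. Let

$$b_T(\Phi)=\big\|E[\Phi(X)\mid\mathcal F_{2T},X]-r^\Phi(X)\big\| .$$

Shift time by $3T$. Then $b_T(\Phi)$ is the norm of the increment, between $t=-3T$ and $t=-T$, of the martingale $E[\Phi\mid x_s,\ s\le t]$. This martingale does not depend on $T$, and no time lies in more than two of the intervals. Hence

$$\sum_Tb_T(\Phi)^2\le2\|\Phi\|^2 .$$

Put $\varphi=r^F/r^{1/\gamma}$. This function is $\mathcal F_0$-measurable and may be taken bounded by a constant, and

$$F-\varphi/\gamma=(F-r^F)-\varphi\,(1/\gamma-r^{1/\gamma}).$$

Both $S(X)$ and $\varphi(X)$ are measurable with respect to $(\mathcal F_{2T},X)$. Therefore

$$\sum_T\big|E[(F-\varphi/\gamma)(X)\,S(X)]\big|\le C\sum_T\big(b_T(F)+b_T(1/\gamma)\big)a_T\le C|\lambda|^{1/2}. \tag{3.12}$$

*Step 4: the remainder.* The factor $1/\gamma$ was chosen to cancel the rough part of the transition density:

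$$E[(\varphi/\gamma)(X)\,S(X)]=E\int q(z)\varphi(z)S(z)\,dz,\qquad q(z)=q_T(x_{2T},z). \tag{3.13}$$

Divide $\mathbb R^d$ into cubes $\Delta$ of side $\delta R$, where $\delta=R^{-1/d}$. Let $q_\Delta$ be the value of $q$ at the center of $\Delta$. The geometric mean of the bounds (3.3) and (3.4) gives

$$|q(z)-q_\Delta|\le C\delta^{\alpha/2}R^{-d}\omega(z)W,\qquad z\in\Delta .$$

Replacing $q$ by $q_\Delta$ on each cube thus changes (3.13) by at most $C\delta^{\alpha/2}E[W|S|_\omega]\le C\delta^{\alpha/2}a_T$.

Let $\lambda_R$ be the supremum of the $\lambda$-measures of balls of radius $1/R$. For $h\in L^2(\lambda)$, Schur's test gives

$$R^{-d}\int|\widehat{h\lambda}(x)|^2e^{-|x|^2/CT}dx\le C\iint|h(\eta)h(\eta')|\,e^{-cT|\eta-\eta'|^2}\lambda(d\eta)\lambda(d\eta')\le C\lambda_R\int|h|^2d\lambda . \tag{3.14}$$

By duality and translation, any $f$ supported in a cube of side at most $R$ satisfies

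$$\int|\hat f|^2d\lambda\le CR^d\lambda_R\int|f|^2dz .$$

Apply this to $f=\varphi1_\Delta$, which is $\mathcal F_0$-measurable. For $T\le t\le2T$, the conditional density of $x_t$ given $\mathcal F_0$ is at most $CR^{-d}e^{-|x|^2/CT}$. So (3.14), with $h=\hat f$, gives

$$E\Big|\int_\Delta\varphi(z)\kappa(z-x_t)\,dz\Big|^2\le C\lambda_R^2R^d(\delta R)^d .$$

By the Itô isometry,

$$\Big\|\int_\Delta\varphi S\,dz\Big\|\le CR^{d+1}\lambda_R\,\delta^{d/2}.$$

By (3.10), $\sum_\Delta\|q_\Delta\|\le CR^{-d}\delta^{-d}$. The modulus of (3.13) is therefore at most

$$C\delta^{\alpha/2}a_T+CR^{3/2}\lambda_R .$$

Admissibility gives $\lambda_R\le\min(|\lambda|,4R^{-2})\le C|\lambda|^{1/8}R^{-7/4}$. Using also (3.11), the sum of these bounds over $T$ is at most $C|\lambda|^{1/8}$.

Combine this with (3.8), (3.9) and (3.12):

$$\Sigma\le C|\lambda|^{1/8}+(2|\lambda|\Sigma)^{1/2}.$$

Since $\Sigma$ is finite, (3.7) follows. ∎

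For Gaussian potentials the bound (3.3) is not available. The following substitute, an application of Thomson's principle, is enough.

**Lemma 5.** *Under A1(b), every compactly supported finite measure $\lambda$ satisfies*

$$E\int_0^\infty|\hat\lambda(x_t)|^2dt\le C\,I(\lambda).$$

*Proof.* Write $\phi=|\hat\lambda|^2=\hat\nu$, where $\nu$ is the convolution of $\lambda$ with its reflection. Let $O$ be a ball, and let $\chi_\eta(y)=1_O(y)e^{i\eta\cdot y}$. Let $\Gamma$ be the Newtonian kernel, and put $Y_\eta=\nabla\Gamma*(\gamma\chi_\eta)$, so that $-\operatorname{div}Y_\eta=\gamma\chi_\eta$.

For fixed $V$, the semigroup $p_t$ of the diffusion is symmetric on $L^2(\gamma\,dy)$, with Dirichlet form $\frac12\int|\nabla f|^2\gamma$. For test functions $f$, and so for all $f$ in the domain of the form,

$$\Big|\int\bar f\,\chi_\eta\,\gamma\Big|^2\le\int\frac{|Y_\eta|^2}{\gamma}\ \int|\nabla f|^2\gamma .$$

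Take for $f$ the resolvent applied to $\chi_\eta$, and let the resolvent parameter tend to zero. For every $T$,

$$\int_0^Tdt\int\bar\chi_\eta\,(p_t\chi_\eta)\,\gamma\,dy\le2\int\frac{|Y_\eta|^2}{\gamma}\,dz .$$

Integrate against $\nu(d\eta)$ and take $P$-expectations. By Hölder's inequality $E_P[\gamma(y)\gamma(y')/\gamma(z)]$ is bounded, and

$$\int|z-y|^{1-d}|z-y'|^{1-d}dz=c\,|y-y'|^{2-d}.$$

Since $\phi\ge0$, the result is

$$\int_0^TE\big[\phi(x_t)\,\operatorname{vol}(O\cap(O-x_t))\big]\,dt\le C\operatorname{vol}(O)\int\phi(y)|y|^{2-d}dy .$$

Divide by $\operatorname{vol}(O)$, let $O$ and $T$ grow, and use (3.5). ∎

**Proof of Lemma 2.** Put $v^j_t=C_tu^j_{x_t}$. Differentiate $C_{s,t}$ in $s$, integrate, and let $t\to\infty$. For $s<s'$ and all $h\in\mathcal H$,

$$(C_{s'}-C_s)h=\sum_j\int_s^{s'}(v^j_t,h)\,v^j_t\,dt . \tag{3.15}$$

Since $0\le C_s\le I$, it follows that, path by path,

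$$\int_0^\infty|(v^j_t,h)|^2dt\le(h,h)\qquad\text{for all }h. \tag{3.16}$$

Fix $j$ and a measurable function $\beta$ of the forward path, with values in $[-1,1]$. Let $v=\beta v^j_0$, and let $v^-$ be the same function of the backward path. Given $V$, these two vectors have the same conditional mean $\bar v\in\mathcal H$. Its value at the frequency $\xi$ is a function $\bar v_\xi$ of $V$. Also

$$(\beta\circ\Theta_t)\,v^j_t=e^{-i\xi\cdot x_t}\,(v\circ\Theta_t).$$

For admissible $\lambda$, conditional independence and the Markov property therefore give

$$E\big[\hat\lambda(x_t)\,(\beta\circ\Theta_t)\,(v^-,v^j_t)\big]=\iint\langle\bar v_\xi,P_t^{\eta-\xi}\bar v_\xi\rangle\,\rho(d\xi)\lambda(d\eta).$$

Integrate over $t>0$. By (3.16) and Lemma 5, the left side is at most $CI(\lambda)^{1/2}$.

On the right use (3.6) with $G=1$. Since $x_t=w_t+O(t)$ in $L^2(Q)$, we have $\mathcal E_\eta(1)=|\eta|^2/2$. The right side is thus at least $2\int U^{\sigma'}d\lambda$, where $\sigma'=|Ev|^2\rho$.

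By Lemma 4, $E[\beta v^j_0]$ vanishes $\rho$-almost everywhere on $N$. As $\beta$ is arbitrary, $1_Nv^j_0=0$ almost surely. The same holds at every fixed time, by stationarity.

By (3.15), the operator $1_NC_s$ does not depend on $s$. Consequently

$$1_NC_0u^j_{x_{-1}}=1_Nv^j_{-1}=0 .$$

Given $V$, the point $x_{-1}$ is independent of $C_0$ and has a positive density. So $1_NC_0u^j_y=0$ for almost every $y$, and by continuity for all $y$. Because $\rho(\{0\})=0$, the vectors $u^j_y$ span a dense subspace of $\mathcal H$. Hence $1_NC_0=0$, and on taking adjoints, $C_01_N=0$.

For the reverse inclusion, let $h$ be bounded and supported in $\{U^\rho\le n,\ |\xi|\le n\}$ for some $n$. Then $y\mapsto(u^j_y,h)$ is a linear combination of Fourier transforms of four compactly supported measures of finite energy. By Lemma 5,

$$\sup_t\,(h,A_{0,t}h)<\infty\qquad\text{almost surely.}$$

On this event, $C_0f=0$ implies

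$$|(f,h)|^2\le(f,C_{0,t}f)\,\big(h,(I+A_{0,t})h\big)\to0 .$$

Countably many such $h$ are dense among the elements of $\mathcal H$ that vanish on $N$. Therefore $f$ vanishes off $N$. ∎

**Proof of Lemma 3.** The regret bound used here is Zinkevich's [20]. The passage from sequential to fixed-time estimation by averaging follows Morvai, Yakowitz and Algoet [16]; see also [5].

Run (2.1) from $a=0$ through $k=J-1,\dots,0$, using the backward path for the block $k=0$. Let $\tilde a^k$ be the value before step $k$, so that $\tilde a^k=a^{J-1-k}\circ\Theta_k$. Fix $a\in\mathcal S_m$. The function $\ell_k$ is concave, and projection does not increase the distance to $a$. Expanding that squared distance at each step and summing,

$$\sum_k\big[\ell_k(a)-\ell_k(\tilde a^k)\big]\le\tfrac12J^{1/2}m^2+\tfrac12J^{-1/2}\sum_k|\nabla\ell_k(\tilde a^k)|^2 .$$

Given $V$ and the forward path, $y^0$ is a diffusion with drift $g$. So if $a'\in\mathcal S_m$ is any function of the forward path, then

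$$E\ell_0(a')=\tfrac12E|g(0)|^2-\tfrac12\mathcal R(f_{a'}(x^0,\cdot)).$$

Since $|f_{a'}|\le m^{3/2}$, we also have

$$E|\nabla\ell_0(a')|^2\le3m\,(1+E|g(0)|^2+m^3).$$

Take expectations in the regret bound, and shift the $k$th term back to time $0$:

$$\frac1J\sum_{r<J}\mathcal R(f_{a^r}(x^0,\cdot))\le\mathcal R(f_a(x^0,\cdot))+C(1+E|g(0)|^2)\,m^4J^{-1/2}.$$

By convexity the left side is at least $\mathcal R(\hat g_n)$. Minimizing over $a$ completes the proof. ∎

## REFERENCES

[1] O. Adelman and N. Enriquez, Random walks in random environment: what a single trajectory tells, *Israel J. Math.* 142 (2004).

[2] D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, *Bull. Amer. Math. Soc.* 73 (1967).

[3] F. Bandi and G. Moloche, On the functional estimation of multivariate diffusion processes, *Econometric Theory* 34 (2018).

[4] S. Cocco and R. Monasson, Reconstructing a random potential from its random walks, arXiv:0704.2539.

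[5] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge Univ. Press, 2006.

[6] H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, *Math. Systems Theory* 1 (1967).

[7] S. Geman, An application of the method of sieves: functional estimator for the drift of a diffusion, *Colloq. Math. Soc. János Bolyai* 32, Nonparametric Statistical Inference, North-Holland, 1982.

[8] M. Giordano and K. Ray, Nonparametric Bayesian inference for reversible multidimensional diffusions, *Ann. Statist.* 50 (2022).

[9] F. den Hollander and J. Steif, Random walk in random scenery: a survey of some recent results, arXiv:math/0608219.

[10] J. Jalowy and M. Löwe, Reconstructing a (recurrent) random environment from a single trajectory of random walk in random environment with errors, arXiv:2008.12043.

[11] C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, *Comm. Math. Phys.* 104 (1986).

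[12] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.

[13] N. Lev, R. Peled and Y. Peres, Separating signal from noise, *Proc. London Math. Soc.* 110 (2015).

[14] E. Löcherbach and D. Loukianova, On Nummelin splitting for continuous time Harris recurrent Markov processes and application to kernel estimation for multi-dimensional diffusions, *Stochastic Process. Appl.* 118 (2008).

[15] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge Univ. Press, 1995.

[16] G. Morvai, S. Yakowitz and P. Algoet, Weakly convergent nonparametric forecasting of stationary time series, *IEEE Trans. Inform. Theory* 43 (1997).

[17] R. Nickl and K. Ray, Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions, *Ann. Statist.* 48 (2020).

[18] Y. Pokern, A. M. Stuart and J. H. van Zanten, Posterior consistency via precision operators for Bayesian nonparametric drift estimation in SDEs, *Stochastic Process. Appl.* 123 (2013).

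[19] L. Saloff-Coste, Uniformly elliptic operators on Riemannian manifolds, *J. Differential Geom.* 36 (1992).

[20] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. 20th Int. Conf. on Machine Learning*, 2003.
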